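# Convex Optimization using Comparisons: A Short Proof by Walking Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

Karabag, Neary, and Topcu proved that $O(n^4\log n\,\log(RL/\varepsilon))$ pairwise comparisons suffice to minimize a smooth, $L$-Lipschitz, convex function to accuracy $\varepsilon$ on a convex set of radius $R$ in $\mathbb R^n$. We give a short, self-contained proof of their guarantee, including its explicit query bound. Our algorithm repeatedly steps to the worse of two opposite points, with geometrically shrinking steps. The comparisons along this walk describe a subgradient at its endpoint, and a single bisection loop recovers the direction of that subgradient. The argument needs no smoothness and saves a factor of $n$. It also proves their theorem for the directional-preference oracle.

## 1 Introduction

A decision maker can often tell which of two options is better without being able to score either one. For a convex objective, this feedback is enough for optimization to high accuracy. The main theorem of Karabag, Neary, and Topcu (2021, Theorem 2) gives a deterministic method that compares only feasible points and uses a number of comparisons polynomial in the dimension and logarithmic in the inverse accuracy.

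Their proof estimates the gradient at the center of an ellipsoid, a point fixed before the comparisons are made. Comparisons near that point may fail to reveal the signs of its directional derivatives. The proof therefore tracks undetermined directions, bounds their effect by smoothness, and distinguishes three cases. It also needs a trigonometric lemma on cones, two lemmas on minimum-volume ellipsoids, and a cited formula for shallow cuts.

We let the comparisons choose the point. If we always move to the worse of two opposite points, the endpoint is at least as bad as every earlier point. The subgradient inequality then turns every comparison into a sign test whose error is proportional to the size of the subgradient. Thus no direction is undetermined, and small gradients need no separate treatment.

The resulting algorithm meets the guarantees of Theorems 1 and 2 of Karabag et al. with fewer queries. Beyond elementary inequalities, the proof uses only the existence of separating hyperplanes and of subgradients at interior points. Their regret bound for noisy values is a separate result, which we do not treat.

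**Related work.** The closest proofs use the gradient estimator of Zhang and Li (2024). It finds the signs of the gradient's coordinates, selects a nearly largest coordinate by a tournament, and bisects on the ratios to that coordinate. With cutting planes it gives $\tilde O(n^2)$ comparisons for smooth functions on $\mathbb R^n$. Richtárik and Mahran (2026, Proposition E.1) give a self-contained analysis, with a count that depends on the smoothness constant. These bounds are better than ours in $n$, but the estimator requires smoothness and a lower bound on the gradient norm. We borrow coordinatewise bisection from this work and remove both requirements. Normalizing in $\ell_1$ also removes the tournament and the ratios. Other estimators use induction on the dimension with exact sign queries (Basu et al. 2023, Lemma 30) or nearly tangent directions to a regular level set (Scheinberg and Xiong 2026).

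Cutting at the worst sampled point is an old idea. It underlies the pyramid construction of Nemirovski and Yudin (1983), and Protasov (1996) later obtained a nearly quadratic bound for nonsmooth minimization from function values. Steps on rapidly decreasing scales are reminiscent of lexicographic differentiation (Nesterov 2005). Our outer loop is the classical shallow-cut ellipsoid method of Yudin and Nemirovski (see Grötschel, Lovász, and Schrijver 1988), and we prove the version that we need. Our contribution is the short passage from comparisons to a cut in Lemmas 2 and 4.

All proofs appear in the supplementary material after the references.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $e_1,\dots,e_n$ for the standard basis. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}(0)=0$, and $\log$ is the natural logarithm. A vector $g$ is a *subgradient* of a convex function $h$ at $w$ if $h(z)\ge h(w)+\langle g,z-w\rangle$ throughout the domain of $h$.

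We assume $n\ge2$ and fix
$$\rho=\frac1{8n},\qquad \delta=\frac1{(10n)^3},\qquad \ell=\lceil 2\log_2(4n)\rceil .$$

## 3 Convex optimization using sub-zeroth-order oracles

Let $C\subset\mathbb R^n$ be a known compact, convex set with radius $R=\min_{c\in C}\max_{x\in C}\|x-c\|$, and let $c$ attain this minimum. Let $f:C\to\mathbb R$ be convex and $L$-Lipschitz, with a minimizer $x^*$. A point $x\in C$ is *$\varepsilon$-optimal* if $f(x)\le f(x^*)+\varepsilon$. We take $0<\varepsilon<RL$, since otherwise $c$ is already $\varepsilon$-optimal.

We keep the standing interiority assumption of Karabag et al., in the form used by their volume estimates:
$$x^*+(\varepsilon/L)B\subseteq C.$$
Section 4 shows how to drop it.

### 3.1 Sub-zeroth-order oracles

For $x,y\in C$, the *comparator oracle* $\psi^{C}(x,y)$ returns $1$ if $f(x)<f(y)$ and $-1$ otherwise. For differentiable $f$, $x\in C$, and $d\in\mathbb R^n$, the *directional-preference oracle* $\psi^{DP}(x,d)$ returns $1$ if $\langle\nabla f(x),d\rangle\ge0$ and $-1$ otherwise.

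### 3.2 Ellipsoid method with approximate subgradients

We maintain affine coordinates in which the points we seek lie in $B$. Whenever we learn that they also satisfy $\langle v,z\rangle\le\rho$, we stretch the coordinates along $v$.

**Lemma 1.** *For a unit vector $v$, the affine map*
$$S_v(z)=e^{-1/(4n^2)}\Big(z+\frac{1+\langle v,z\rangle}{2n}\,v\Big)$$
*sends $\{z\in B:\langle v,z\rangle\le\rho\}$ into $B$ and multiplies volumes by more than $e^{1/(6n)}$.*

To find $v$, we estimate a subgradient $g$ from signs of inner products. Scale $g$ so that $\|g\|_1=1$, and let $u=\operatorname{sgn}(g)$. Then $\langle g,e_i-tu\rangle=g_i-t$, so one sign compares $g_i$ with any chosen number $t$. The first bisection step has $t=0$, and it supplies $u$ for all later steps.

> **Function Bisect**
>
> 1. Set $p=0$.
> 2. For $j=1,\dots,\ell$, and within each such sweep for $i=1,\dots,n$, with $k=(j-1)n+i$:
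>    - set $d_k=e_i-p_i\operatorname{sgn}(p)$ and obtain a sign $s_k\in\{-1,1\}$ for $d_k$;
>    - replace $p_i$ by $p_i+2^{-j}s_k$.
> 3. Return $v=p/\|p\|$.

The first update makes $p_i=\pm\frac12$, and the later updates have total size less than $\frac12$. From its first update on, $p_i$ therefore keeps its sign and satisfies $0<|p_i|<1$. In particular, $v$ is defined and $\|d_k\|_\infty\le1$ for all $k$.

The signs come from a *sign rule*, which depends on the oracle. For a convex function $h$ whose domain contains $\rho B$, the rule supplies the signs one at a time and afterwards names a point $w$. We call the rule *valid* if $\|w\|_\infty\le2\delta$ and some subgradient $g$ of $h$ at $w$ satisfies
$$s_k\langle g,d_k\rangle\ge-2\delta\|g\|_1\qquad\text{for all }k.\tag{1}$$

**Lemma 2.** *If Bisect uses a valid sign rule, then every $z\in B$ in the domain of $h$ with $h(z)<h(w)$ satisfies $\langle v,z\rangle\le\rho$.*

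The outer loop alternates these two operations and records the points $w$.

> **Algorithm 1: Localize($\varepsilon$)**
>
> 1. Set $T(x)=(x-c)/R$, $X=\{c\}$, and $N=\lceil6n^2\log(RL/\varepsilon)\rceil$.
> 2. Repeat $N$ times:
>    - If $\rho B\subseteq T(C)$, run Bisect for $h=f\circ T^{-1}$ to obtain $v$ and $w$, and add $T^{-1}(w)$ to $X$.
>    - Otherwise, choose a unit vector $v$ with $\langle v,z\rangle\le\rho$ for all $z\in T(C)$.
>    - In either case, replace $T$ by $S_v\circ T$.
> 3. Return $X$.

In the second branch, we obtain $v$ by separating a point of $\rho B\setminus T(C)$ from $T(C)$. This takes no queries.

**Lemma 3.** *With a valid sign rule, the set returned by Localize($\varepsilon$) contains an $\varepsilon$-optimal point.*

For each oracle, it remains to give a valid sign rule and to select an output using $X$.

#### Optimization using the directional-preference oracle

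Take $w=0$ and
$$s_k=\psi^{DP}\big(T^{-1}(0),\;T^{-1}(d_k)-T^{-1}(0)\big).$$
The chain rule gives $s_k\langle\nabla h(0),d_k\rangle\ge0$, so this rule is valid. We run Localize($\varepsilon/2$) and then merge the candidates by bisection on segments, as Karabag et al. do.

**Theorem 1.** *Let $f$ also be differentiable, and let $N=\lceil6n^2\log(2RL/\varepsilon)\rceil$. A deterministic algorithm finds an $\varepsilon$-optimal point with at most*
$$N\big(n\ell+\lceil\log_2(2RLN/\varepsilon)\rceil\big)$$
*queries to $\psi^{DP}$. With $K=\lceil8n(n+1)\log(2RL/\varepsilon)\rceil$, this is at most the bound of Karabag et al.,*
$$nK\lceil2n\log(2n)\rceil+K\log_2\frac{RL(K+1)}{\varepsilon}.$$

#### Optimization using the comparator oracle

Start at $w_0=0$. Given $d_k$, compare the two points $w_{k-1}\pm\delta^kd_k$ and move to the worse one:
$$s_k=\psi^{C}\big(T^{-1}(w_{k-1}-\delta^kd_k),\;T^{-1}(w_{k-1}+\delta^kd_k)\big),\qquad w_k=w_{k-1}+s_k\delta^kd_k .$$
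At the end, name the point $w=w_{n\ell}$. We call this the *uphill rule*.

**Lemma 4.** *The uphill rule compares only points of $C$ and is valid.*

The walk never descends, and each step dominates the errors caused by all later steps. Each comparison therefore remains informative at the endpoint, although the endpoint is unknown when the comparison is made.

**Theorem 2 (main theorem).** *Let $N=\lceil6n^2\log(RL/\varepsilon)\rceil$. Run Localize($\varepsilon$) with the uphill rule and output the best point of $X$. The output is $\varepsilon$-optimal, and the number of queries to $\psi^C$ is at most*
$$N\big(n\lceil2\log_2(4n)\rceil+1\big).$$
*With $K=\lceil8n(n+1)\log(RL/\varepsilon)\rceil$, this is at most the bound of Karabag et al.,*
$$2n\big\lceil2n\log(2\sqrt2\,n)+n\big\rceil K+K .$$

Theorem 2 does not require $f$ to be differentiable.

## 4 Discussion

The comparator theorem follows from an uphill walk, a bisection, and a volume count. The walk relies on exact comparisons, as the oracle model allows. Its last step has scale $\delta^{n\ell}=2^{-O(n\log^2n)}$ in the current coordinates, and we make no claim about noisy comparisons.

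The interiority assumption can be dropped for any $C$ with nonempty interior. Let $E$ be a minimum-volume ellipsoid containing $C$, start with a map $T$ that sends $E$ onto $B$, and take $N=\lceil6n^2\log(1/\lambda)\rceil$ with $\lambda=\varepsilon/(2RL)$. The set $G=x^*+\lambda(C-x^*)$ consists of $\varepsilon$-optimal points. If $X$ contained no such point, the proof of Lemma 3 would end with an ellipsoid $T^{-1}(B)\supseteq G$ of volume less than $\lambda^n\operatorname{Vol}(E)$. Dilating it by $1/\lambda$ about $x^*$ would contradict the minimality of $E$.

## Supplementary Material: Proofs for the technical results

**Proof of Lemma 1.** Let $z\in B$ have $t=\langle v,z\rangle\in[-1,\rho]$. Before the scalar factor is applied, the map changes only the component along $v$, from $t$ to $t'=t+(1+t)/(2n)$. Since $\rho\le1/16$,
$$t\le t'\le\frac1{8n}+\frac{17}{32n}<\frac2{3n}.$$
Hence $t'^2\le\max\{t^2,\frac4{9n^2}\}\le t^2+\frac1{2n^2}$, and
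$$\|S_v(z)\|^2\le e^{-1/(2n^2)}\Big(1+\frac1{2n^2}\Big)\le1 .$$
By $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the logarithm of the determinant is
$$\log\Big(1+\frac1{2n}\Big)-\frac1{4n}\ge\frac1{4n}-\frac1{8n^2}\ge\frac3{16n}>\frac1{6n}.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $g$ be the subgradient in (1). Since $h(z)<h(w)$, we have $\langle g,z\rangle<\langle g,w\rangle$, so $g\ne0$. This inequality and (1) are homogeneous in $g$, so we may assume $\|g\|_1=1$.

Let $u=(s_1,\dots,s_n)$. In the first sweep $d_i=e_i$, and (1) gives $u_ig_i\ge-2\delta$. Thus $0\le|g_i|-u_ig_i\le4\delta$, and summing over $i$ gives $|1-\langle g,u\rangle|\le4n\delta$.

Every direction has the form $d_k=e_i-p_iu$ with $|p_i|<1$, including those of the first sweep, where $p_i=0$. So (1) implies that, just before each update,
$$s_k(g_i-p_i)\ge-2\delta-4n\delta\ge-\eta,\qquad\text{where }\eta=5n\delta .$$

We claim that $|g_i-p_i|\le2^{-j}+\eta$ after sweep $j$. This holds for $j=0$. If it holds for $j-1$, then $s_k(g_i-p_i)$ lies in $[-\eta,\,2^{1-j}+\eta]$ just before $p_i$ is updated in sweep $j$. The update subtracts $2^{-j}$ from this quantity, which proves the claim.

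At the end, therefore,
$$\|g-p\|_\infty\le\frac1{16n^2}+\frac1{200n^2}\le\frac1{12n^2}.$$
Since $\|g\|\ge1/\sqrt n$, we get $\|g-p\|\le\|g\|/(12n)$, and in particular $\|p\|\ge\frac45\|g\|$. Also $\|w\|\le2\delta\sqrt n\le1/(60n)$. Hence
$$\langle p,z\rangle\le\langle g,w\rangle+\|p-g\|\le\frac{\|g\|}{60n}+\frac{\|g\|}{12n}=\frac{\|g\|}{10n}\le\rho\|p\|.\qquad\blacksquare$$

**Proof of Lemma 3.** Suppose that the returned set $X$ contains no $\varepsilon$-optimal point. By the Lipschitz condition, every point of $G=x^*+(\varepsilon/L)B$ then has a smaller value than every point of $X$.

Initially $T(G)\subseteq T(C)\subseteq B$. If $T(G)\subseteq B$ at the start of an iteration, then $\langle v,z\rangle\le\rho$ on $T(G)$. In the first branch this is Lemma 2, and in the second it follows from $G\subseteq C$. By Lemma 1, the update preserves $T(G)\subseteq B$. After $N\ge1$ iterations, we obtain the contradiction
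$$1\ge\frac{\operatorname{Vol}(T(G))}{\operatorname{Vol}(B)}>\Big(\frac{\varepsilon}{RL}\Big)^ne^{N/(6n)}\ge1.\qquad\blacksquare$$

**Proof of Lemma 4.** Since $\|d_k\|_\infty\le1$, all points $w_{k-1}\pm\delta^kd_k$ have sup norm at most $\sum_{r\ge1}\delta^r\le2\delta$. As $2\delta\sqrt n<\rho$, they lie in the interior of $\rho B\subseteq T(C)$. Thus all queries are feasible, and $h$ has a subgradient $g$ at $w$.

The point $w_{k-1}$ is the midpoint of a pair whose larger value is $h(w_k)$. Convexity gives $h(w_{k-1})\le h(w_k)\le\dots\le h(w)$. By the subgradient inequality,
$$0\le\langle g,w-w_{k-1}\rangle=\sum_{r=k}^{n\ell}\delta^rs_r\langle g,d_r\rangle\le\delta^k\big(s_k\langle g,d_k\rangle+2\delta\|g\|_1\big).$$
This is (1). $\blacksquare$

To compare query counts, note that $4n\le2^{n+1}$ and $2n\log(2n)\ge2n\log4>2n+1$. Therefore
$$\ell\le2n+2\le\lceil2n\log(2n)\rceil.\tag{2}$$

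### Proof of Theorem 1

By Lemma 3, Localize($\varepsilon/2$) returns at most $N+1$ points, one of which is $\varepsilon/2$-optimal. It makes at most $Nn\ell$ queries.

To merge two candidates $x$ and $y$, query $\psi^{DP}(m,y-x)$ at their midpoint $m$. Replace $y$ by $m$ if the answer is $1$, and replace $x$ by $m$ otherwise. By convexity, the value at the replaced endpoint does not increase. After $J=\lceil\log_2(2RLN/\varepsilon)\rceil$ such steps, the segment has length at most $2R\,2^{-J}$. Keep its midpoint, whose value exceeds that of the better original candidate by at most $RL\,2^{-J}\le\varepsilon/(2N)$.

At most $N$ merges leave a single $\varepsilon$-optimal point, for a total of at most $N(n\ell+J)$ queries.

For the last assertion, let $a=\log(2RL/\varepsilon)>\log2$. Then $N\le6n^2a+1\le6n(n+1)a\le\frac34K$. Also $n\ell+2\le\frac43n\ell$, because $n\ell\ge12$. Hence
$$N(n\ell+J)\le N(n\ell+2)+N\log_2\frac{RLN}{\varepsilon}\le Kn\ell+K\log_2\frac{RL(K+1)}{\varepsilon},$$
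and (2) completes the proof. $\blacksquare$

### Proof of Theorem 2

By Lemmas 3 and 4, all queries are feasible and $X$ contains an $\varepsilon$-optimal point. Each of the $N$ iterations makes at most $n\ell$ comparisons. Since $|X|\le N+1$, at most $N$ further comparisons select its best point. The total is at most $N(n\ell+1)$. The last assertion follows from $N\le K$ and (2). $\blacksquare$
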